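\documentclass[12pt]{article}
\usepackage[hmargin=1in,a4paper,height=21.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Bounding the FDP in competition-based testing by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform band of Ebadi, Luo, Freestone, Noble and Keich bounds the false discovery
proportion (FDP) in lists of discoveries obtained with decoys or knockoffs. Its validity was
established by altering the data, appending infinitely many virtual hypotheses, and identifying
the distribution of the result. We give a simpler proof by induction on the number of
hypotheses. The inductive step is a one-line inequality that accounts at once for false nulls,
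ties and conservative true nulls, and it does not require independent labels.
\end{abstract}

\section{Introduction}

When null hypotheses $H_1,\dots,H_m$ are tested together, a list of discoveries is judged by its
false discovery proportion (FDP), the fraction of its members that are true nulls. The usual
practice is to control the mean of the FDP, the false discovery rate (FDR) \cite{BH}. This leaves
open how large the FDP can be in the list at hand.

In the competition-based approach \cite{EG,BC} the hypotheses are ordered, typically by the larger
of a target and a decoy score, and each receives a label: $L_i=1$ for a target win, $L_i=-1$ for a
decoy win, and $L_i=0$ for a discarded tie. In Lei and Fithian's Adaptive SeqStep (AS) \cite{LF}
these cases are $p_i\le c$, $p_i>\lambda$ and $c<p_i\le\lambda$, where $p_i$ is a p-value and
$0<c\le\lambda<1$. Ordinary target-decoy competition has $c=\lambda=1/2$. Throughout,
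\[
B\coloneqq\frac{c}{1-\lambda},\qquad R\coloneqq\frac1{1+B}.
\]
Among the first $k$ hypotheses, let $T_k$ count the target wins, $D_k$ the decoy wins, and $V_k$
the true null target wins. To control the FDR at level $\alpha$, AS reports the target wins up to
the largest $k$ with $B(D_k+1)\le\alpha T_k$. Because this $k$ depends on the data, one bounds the
FDP of the list by bounding all the $V_k$ simultaneously.

Katsevich and Ramdas obtained such a bound, linear in $D_k$, from an exponential supermartingale
\cite{KR}. Earlier, Janson and Su had shown for $B=1$ that the number of false discoveries before
the $d$th decoy win is stochastically dominated by a negative binomial variable
\cite[Lemma~2]{JS}. Li, Maathuis and Goeman extended that approach to simultaneous bounds for
knockoffs \cite{LMG}. For general $B$, Ebadi et al.\ built their ``uniform band'' from negative
binomial quantiles, and found that it is usually much tighter than the linear bound. Their main
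theorem \cite[Theorem~1]{E} states that this band has the nominal coverage.

The proof in \cite{E} constructs a negative binomial process out of the data. Here we only ask
what the first hypothesis does to the band: a false discovery lowers it, a decoy win shifts it,
and anything else leaves it alone. In terms of negative binomial coverage, the shift gains exactly
$B$ times what the lowering loses, while a false discovery is at most $B$ times as likely as a
decoy win. The theorem then follows by induction, without appeal to any of the results above.

\section{Upper prediction bands by induction}

Fix $\gamma\in(0,1)$ and $\Delta=\{1,\dots,d_{\max}\}$. Let $N_d$ be the number of true null
target wins that precede the $d$th decoy win, with all of them counted if there are fewer than $d$
decoy wins.

\begin{Definition}
The numbers $\{\xi_d\}_{d\in\Delta}$ form a $1-\gamma$ upper prediction band for
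$\{N_d\}_{d\in\Delta}$ when, with probability at least $1-\gamma$, $N_d\le\xi_d$ for every
$d\in\Delta$.
\end{Definition}

Put $X_i=1$ if $H_i$ is a true null target win, $X_i=-1$ if it is a decoy win, and $X_i=0$
otherwise. Thus $N_d$ counts the $1$'s before the $d$th $-1$ in $X_1,\dots,X_m$. We assume only
that
\begin{equation}
\label{eq:odds}
P(X_i=1\mid X_1,\dots,X_{i-1})\le B\cdot P(X_i=-1\mid X_1,\dots,X_{i-1}),\qquad i=1,\dots,m.
\end{equation}

\begin{Remark}
\label{rem:model}
This includes the general model of \cite[Remarks 1 and 2]{E}. There, given the winning scores, the
set of true nulls and all other labels, a true null $H_i$ has
$P(L_i=1)\le c=B(1-\lambda)\le B\cdot P(L_i=-1)$. A false null never has $X_i=1$. So
\eqref{eq:odds} holds conditionally on this information, which determines $X_1,\dots,X_{i-1}$, and
averaging gives \eqref{eq:odds} itself.
\end{Remark}

The band is calibrated with a coin that shows $-1$ with probability $R$ and $1$ otherwise. In
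independent tosses, let $U_d$ count the $1$'s before the $d$th $-1$, so that $U_d$ is negative
binomial, $NB(d,R)$, with mean $Bd$.\footnote{This is the distribution stated and used in
\cite{E}. The Bernoulli description given there interchanges $R$ and $1-R$.}
We write $N\le\xi$ when $N_d\le\xi_d$ for all $d\ge1$, and similarly $U\le\xi$.

\begin{Lemma}
\label{lem:main}
Under \eqref{eq:odds}, every sequence $\xi=(\xi_1,\xi_2,\dots)$ in $\mathbb R\cup\{\infty\}$
satisfies
\[
P(N\le\xi)\ge f(\xi)\coloneqq P(U\le\xi).
\]
\end{Lemma}

\begin{proof}
We use induction on $m$. If $m=0$ then $N=0\le U$, and if $\xi_1<0$ then $f(\xi)=0$, so let
$m\ge1$ and $\xi_1\ge0$. The counts of a sequence are then bounded by $\xi$ exactly when, after
its first term is deleted, they are bounded by
\[
\begin{cases}
\xi^-\coloneqq(\xi_1-1,\xi_2-1,\dots) & \text{if that term is } 1,\\
\xi'\coloneqq(\xi_2,\xi_3,\dots) & \text{if that term is } {-1},\\
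\xi & \text{if that term is } 0.
\end{cases}
\]
For the coin this says that
\begin{equation}
\label{eq:step}
f(\xi)=(1-R)f(\xi^-)+Rf(\xi').
\end{equation}
Equivalently, $f(\xi')=f(\xi)+B\delta$, where $\delta\coloneqq f(\xi)-f(\xi^-)\ge0$.

For the data, let $a=P(X_1=1)$ and $b=P(X_1=-1)$, so that $a\le Bb$. Given $X_1$, the shorter
sequence $X_2,\dots,X_m$ still satisfies \eqref{eq:odds}. Hence, by the inductive hypothesis,
\begin{equation}
\label{eq:key}
P(N\le\xi)\ge af(\xi^-)+bf(\xi')+(1-a-b)f(\xi)=f(\xi)+(Bb-a)\delta\ge f(\xi).
\end{equation}
\end{proof}

To define the uniform band, let $G_d(k)\coloneqq P(U_d\ge k)$. For $u\in(0,1)$, the $1-u$ quantile
of $NB(d,R)$ is
\[
\beta_d^{1-u}=\min\{k\in\{0,1,\dots\}: G_d(k+1)\le u\}.
\]
Following \cite{E}, let $u_\gamma(\Delta)$ be the largest $u$ among the numbers $G_d(k)$, with
$d\in\Delta$ and $k\ge1$, for which
\begin{equation}
\label{eq:level}
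P\Big(\min_{d\in\Delta}G_d(U_d)\le u\Big)\le\gamma.
\end{equation}

\begin{Theorem}
\label{thm:ub}
Assume \eqref{eq:odds}. If $u=u_\gamma(\Delta)$, or if $u$ is any other number in $(0,1)$
satisfying \eqref{eq:level}, then $\{\beta_d^{1-u}\}_{d\in\Delta}$ is a $1-\gamma$ upper
prediction band for $\{N_d\}_{d\in\Delta}$.
\end{Theorem}

\begin{proof}
Take $\xi_d=\beta_d^{1-u}$ for $d\in\Delta$ and $\xi_d=\infty$ otherwise. If $U_d>\xi_d$ then
$d\in\Delta$ and $G_d(U_d)\le G_d(\xi_d+1)\le u$. So $f(\xi)\ge1-\gamma$ by \eqref{eq:level}, and
$P(N\le\xi)\ge1-\gamma$ by Lemma~\ref{lem:main}.
\end{proof}

By Remark~\ref{rem:model}, this contains \cite[Theorem~1]{E} together with its extension to
conservative true nulls. The FDP bounds follow as they do there. We always have
$V_k\le N_{D_k+1}$, so on the event $N\le\xi$,
\[
\frac{V_k}{\max\{T_k,1\}}\le\frac{\min\{\xi_{D_k+1},T_k\}}{\max\{T_k,1\}}
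\qquad\text{for all } k\le m,
\]
including the $k$ chosen by AS. At a decoy win $V_k=N_{D_k}$, so there $\xi_{D_k}$ can replace
$\xi_{D_k+1}$.

\section{Setting $u$}

The proof of Theorem~\ref{thm:ub} is complete. As a by-product, \eqref{eq:step} gives the exact
value of $u_\gamma(\Delta)$, which \cite{E} approximates by simulation.

For $u\in(0,1)$ let $\xi$ be as in the last proof. Since $\xi_d+1$ is the least $k$ with
$G_d(k)\le u$, the events $G_d(U_d)\le u$ and $U_d>\xi_d$ coincide for $d\in\Delta$, and have
probability at most $u$. The left side of \eqref{eq:level} therefore equals $1-f(\xi)$, and
\eqref{eq:level} holds whenever $u\le\gamma/d_{\max}$. The numbers $G_d(k)$ are positive and tend
to $0$ as $k$ grows, so one of them is at most $\gamma/d_{\max}$, and only finitely many exceed
that one. Hence $u_\gamma(\Delta)$ exists, and a binary search among these candidates finds it
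once we can evaluate $f$.

To do so, put $F(d,v)\coloneqq f(\xi_d-v,\xi_{d+1}-v,\dots)$ for integers $v\ge0$. Then
$F(d_{\max}+1,v)=1$, and for $d\in\Delta$ equation \eqref{eq:step} reads
\[
F(d,v)=\begin{cases}
(1-R)F(d,v+1)+RF(d+1,v) & v\le\xi_d,\\
0 & v>\xi_d.
\end{cases}
\]
This yields $f(\xi)=F(1,0)$ in $\sum_{d\in\Delta}(\xi_d+1)$ steps. Computing boundary crossing
probabilities recursively is classical; see, e.g., \cite{Noe}.

For example, take $B=1$ and $d_{\max}=2$. The consecutive candidates $u=1/32$ and $u=9/256$ give
the bands $(4,7)$ and $(4,6)$, for which $1-f(\xi)$ is $21/512<0.05$ and $13/256>0.05$,
respectively. Thus $u_{0.05}(\Delta)=1/32$.

\section{Comparison with earlier proofs}

The negative binomial comparison is due to Janson and Su for a single $d$ and $B=1$, and the joint
form needed for the uniform band is due to Ebadi et al. Both argue that false nulls and the end of
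the list can only cut short a run of coin tosses. In \cite{E} this argument has five parts:
\begin{enumerate}
\item every false null is relabeled as a target win;
\item infinitely many virtual true nulls are appended to the data;
\item the positions of the decoy wins, and then the counts, in the original and the modified data
are compared (their Lemma~1 and Corollary~2);
\item the modified process is identified in distribution with $U$, which rests on the labels being
iid once the false nulls and the randomly placed ties are removed;
\item the result, derived for $P(L_i=1)=c$ and $P(L_i=-1)=1-\lambda$, is extended to conservative
true nulls (their Remark~2).
\end{enumerate}
The last two parts are asserted there without details. The fifth can be carried out with a further
coupling, like the one Deng and Fu construct for FDR control \cite[Section~S2.3]{DF}.

The induction uses none of these constructions. The end of the list is its base case, and false
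nulls, ties and conservative true nulls affect only the values of $a$ and $b$ in \eqref{eq:key}.
The data and the coin never have to be coupled. The one step shared with \cite{E} is the final
passage from tail probabilities to quantiles, where we need only one direction of their Lemma~3.

The tools themselves are familiar. Conditioning on the past as in \eqref{eq:odds} follows
\cite[Lemma~1]{KR}, and a version of that lemma phrased with odds appears in
\cite[Lemma~22]{LBSR}. Those results concern linear boundaries, whereas the uniform band is
curved. Inequality \eqref{eq:key} can be read as replacing the exponential function of \cite{KR}
by the exact coverage probability $f$, which suits any boundary. Verifying a bound one step at a
time on such a value function is the standard method of gambling theory \cite{DS}, and conditional
crossing probabilities play a similar role in sequential testing \cite{RRLK}. Our contribution is
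the observation that this method reduces the theorem of Ebadi et al.\ to \eqref{eq:key}.

\section{Discussion}

The validity of the uniform band comes down to the inequality $a\le Bb$, applied once for each
hypothesis. Since Lemma~\ref{lem:main} places no restriction on $\xi$, it also validates any other
band calibrated on $U$. This includes the standardized band of \cite{E} and bands on an arbitrary
set of indices $\Delta$.

The proof does use the fact that a single constant $B$ bounds the odds of all the hypotheses. When
the odds vary, as they do for competitions of unequal size \cite{LBSR}, Theorem~\ref{thm:ub}
applies with $B$ equal to the largest of them, but the resulting band may be conservative.

\begin{thebibliography}{99}

\bibitem{BC}
R.~F. Barber and E.~J. Cand\`es.
Controlling the false discovery rate via knockoffs.
\emph{Annals of Statistics}, 43(5):2055--2085, 2015.

\bibitem{BH}
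Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\emph{Journal of the Royal Statistical Society, Series B}, 57(1):289--300, 1995.

\bibitem{DF}
M.~Deng and Y.~Fu.
The randomized BH procedure: a generalized framework encompassing conformal and competition tests.
arXiv:2607.07245, 2026.

\bibitem{DS}
L.~E. Dubins and L.~J. Savage.
\emph{How to Gamble If You Must: Inequalities for Stochastic Processes}.
McGraw-Hill, 1965.

\bibitem{E}
A.~Ebadi, D.~Luo, J.~Freestone, W.~S. Noble, and U.~Keich.
Bounding the FDP in competition-based control of the FDR.
arXiv:2302.11837, 2023.

\bibitem{EG}
J.~E. Elias and S.~P. Gygi.
Target-decoy search strategy for increased confidence in large-scale protein identifications by
mass spectrometry.
\emph{Nature Methods}, 4(3):207--214, 2007.

\bibitem{JS}
L.~Janson and W.~Su.
Familywise error rate control via knockoffs.
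\emph{Electronic Journal of Statistics}, 10(1):960--975, 2016.
Numbering as in arXiv:1505.06549.

\bibitem{KR}
E.~Katsevich and A.~Ramdas.
Simultaneous high-probability bounds on the false discovery proportion in structured, regression
and online settings.
\emph{Annals of Statistics}, 48(6):3465--3487, 2020.
Numbering as in arXiv:1803.06790.

\bibitem{LBSR}
J.~Lee, R.~F. Barber, R.~J. Samworth, and Z.~Ren.
Compound p-values for competition-based testing.
arXiv:2610.20411, 2026.

\bibitem{LF}
L.~Lei and W.~Fithian.
Power of ordered hypothesis testing.
In \emph{Proceedings of the 33rd International Conference on Machine Learning}, 2016.

\bibitem{LMG}
J.~Li, M.~H. Maathuis, and J.~J. Goeman.
Simultaneous false discovery proportion bounds via knockoffs and closed testing.
\emph{Journal of the Royal Statistical Society, Series B}, 86(4):966--986, 2024.

\bibitem{Noe}
M.~No\'e.
The calculation of distributions of two-sided Kolmogorov--Smirnov type statistics.
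\emph{Annals of Mathematical Statistics}, 43(1):58--64, 1972.

\bibitem{RRLK}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~Koolen.
Admissible anytime-valid sequential inference must rely on nonnegative martingales.
arXiv:2009.03167, 2020.

\end{thebibliography}

\end{document}
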